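# A Square-Root Threshold for Mann-Type Methods Involving an Asymptotically Nonexpansive Mapping under Summable Asymptotic Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ be a mapping in a real Hilbert space that has a fixed point and whose $n$th power is $(1+\theta_n)$-Lipschitzian, where $\theta_n\downarrow0$. Methods that average the current iterate with a point $T^nz_n$ are usually analyzed under $\sum\theta_n<\infty$, or under $\theta_n=o(\alpha_n)$ when a viscosity term of weight $\alpha_n$ is present. We ask how slowly $\theta_n$ may decay when the averaging weight $\lambda\in(0,1)$ is constant and $\sum\|T^{n+1}z_n-T^nz_n\|<\infty$. In this setting, Schu's iteration converges weakly if $\sum\theta_n^2\log^4(1/\theta_n)<\infty$. The mildly inertial subgradient extragradient method, with $\alpha_n=1/(n+1)$ and its other operators suitably damped, converges in norm if $\theta_n=O(n^{-1/2}\log^{-3}n)$. If $1/\lambda$ is not an integer, both methods can be unbounded for $\theta_n=O(n^{-1/2}\log^3n)$. Without the damping, no decay exponent below $1$ suffices for the second method.

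**Keywords:** asymptotically nonexpansive mapping; Schu's iteration; inertial subgradient extragradient method; length metric

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. Following Goebel and Kirk [1], a mapping $T:K\to K$ is called asymptotically nonexpansive with $\{\theta_n\}$ if $\theta_n\to0$ and
$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|\quad\forall x,y\in K,\ n\ge1.$$
We always take $\{\theta_n\}$ positive and nonincreasing. In 1991, Schu [2] studied the iteration
$$x_{n+1}=(1-\lambda)x_n+\lambda T^nx_n,\tag{1}$$
allowing variable weights, and proved weak convergence on bounded $K$ under $\sum\theta_n<\infty$. Later extensions keep this hypothesis; see, e.g., [3].

For anchored and viscosity methods with weights $\alpha_n$, the corresponding hypothesis is
$$\theta_n/\alpha_n\to0.\tag{2}$$
Conditions of this type go back to Lim and Xu [4]; see also [5]. In 2018, Cai et al. [6] used (2) together with the summable asymptotic regularity condition
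$$\sum_{n=1}^\infty\|T^{n+1}z_n-T^nz_n\|<\infty,\tag{3}$$
where $z_n$ is the point to which $T^n$ is applied. The hybrid method of Kim and Xu [7] needs no rate on bounded sets, but it adds projections whose definition uses $\theta_n$.

In 2019, Ceng, Qin, Shehu and Yao [8] combined $T^n$ with a Mann average, finitely many nonexpansive mappings, and an inertial version of the subgradient extragradient step of [9]. They also assume (2). For the choice $\alpha_n=1/(n+1)$ in their example, this means $\theta_n=o(1/n)$.

These rates come from charging an error $\theta_n$ at every step. However, a product of powers of $T$ is again a power, so its distortion does not accumulate. The method of [8] inserts two operations of nonvanishing weight between consecutive powers: the Mann average and the other operators. Which of them makes the distortion accumulate, and how fast?

We show that, for constant $\lambda$ and under (3), the Mann average costs only about $\theta_n^2$ per step. Our results are as follows.

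(i) Under (3), iteration (1) converges weakly if $\mathrm{Fix}(T)\ne\emptyset$ and $\sum\theta_n^2\log^4(1/\theta_n)<\infty$. If the exponent changes only at dyadic times, the iterates at those times converge weakly without (3) (Theorem 1).

(ii) Under (3) and the standing conditions of Section 3, the method of [8] converges in norm if $\sqrt{1-\beta_n}\,\theta_n\log^2(1/\theta_n)=o(\alpha_n)$. Here $1-\beta_n$ is the weight of the other operators (Theorem 2).

(iii) If $1/\lambda\notin\mathbb N$, $\alpha_n\le\lambda$ and $\alpha_n=O(1/n)$, both methods can be unbounded when $\theta_n=O(n^{-1/2}\log^3n)$, even though (3) holds (Theorem 3).

The proofs borrow four classical ideas. A uniformly Lipschitzian mapping is nonexpansive for an equivalent metric [10]. Small distortion limits the rotation from one scale to the next, as in John's work [11]. Convex combinations of points on the graph of a Lipschitzian mapping satisfy the inequality behind Kirszbraun's theorem [12]. Finally, an averaged iteration can be compared with pure powers, in the spirit of Chernoff [13].

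Section 2 collects the tools, and Section 3 proves the three theorems. Section 4 treats concrete parameters and shows that the other operators must be damped.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection onto $C$. An operator $A$ is pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. The letters $M$ and $c$ denote positive constants that may change from line to line. For $s\in[0,1]$,
$$\|(1-s)x+sy\|^2=(1-s)\|x\|^2+s\|y\|^2-s(1-s)\|x-y\|^2.\tag{4}$$
Put
$$\varphi(\theta)=\sqrt\theta\,\log(1/\theta).$$
On $(0,e^{-2}]$ this function is increasing, and $\theta\le\varphi(\theta)^2\le1$.

**Lemma 1** (cf. [14]). *Let $T$ be asymptotically nonexpansive. If $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$, then $Tz=z$.*

**Proof.** For fixed $m$ we have $x_n-T^mx_n\to0$. With $a=\limsup\|x_n-z\|^2$,
$$a+\|T^mz-z\|^2=\limsup_n\|x_n-T^mz\|^2\le(1+\theta_m)^2a.$$
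Hence $T^mz\to z$, and continuity gives $Tz=z$. □

**Lemma 2** ([15]). *Let $a_n,c_n\ge0$ and $s_n\in[0,1]$ satisfy $a_{n+1}\le(1-s_n)a_n+s_nb_n+c_n$, $\sum s_n=\infty$ and $\sum c_n<\infty$. If $B\ge0$ and $\limsup b_n\le B$, then $\limsup a_n\le B$.*

The lemma is usually stated for $B=0$. The general case follows by applying it to $(a_n-B)_+$.

## 3. Main Results

Fix $\lambda\in(0,1)$. The following conditions are assumed for Algorithm 1.

- $T$ is asymptotically nonexpansive on $H$, and $T_1,\dots,T_N$ are nonexpansive on $H$.
- $C\subset H$ is closed and convex. The operator $A$ is Lipschitzian and pseudomonotone on $H$, and sequentially weakly continuous on $C$.
- $\Omega=\mathrm{Fix}(T)\cap\bigcap_i\mathrm{Fix}(T_i)\cap\mathrm{VI}(C,A)\neq\emptyset$, where $\mathrm{VI}(C,A)=\{z\in C:\langle Az,x-z\rangle\ge0\ \forall x\in C\}$.
- $f$ is a $\delta$-contraction, $F$ is Lipschitzian and $\eta$-strongly monotone, $\nu\ge0$, and $\nu\delta<\rho\eta$.
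- The numbers $\delta_{i,n}$ lie in a compact subset of $(0,1)$.
- $\alpha_n,\beta_n\in(0,1)$, $\sigma_n\in[0,1]$, $\sum\alpha_n=\infty$, and $\sigma_n=O(\alpha_n)$.
- $b_n:=1-\beta_n$ and $\alpha_n/b_n$ are nonincreasing, and $\alpha_n/b_n\to0$.

The set $\Omega$ is closed and convex [1,16], and $B:=\rho F-\nu f$ is Lipschitzian and strongly monotone. So there is a unique $x^*\in\Omega$ with
$$\langle Bx^*,x-x^*\rangle\ge0\quad\forall x\in\Omega.\tag{5}$$

**Algorithm 1** (Algorithms 3 and 4 of [8], with $\gamma_n=1-\lambda$).

*Initial Step.* Choose $x_0,x_1\in H$, $\ell_0>0$ and $l,\mu\in(0,1)$.

*Step 1.* Set $u_n=x_n+\sigma_n(x_n-x_{n-1})$ and $y_n=P_C(u_n-\ell_nAu_n)$. Here $\ell_n$ is the first of $\ell_0,\ell_0l,\ell_0l^2,\dots$ for which $\ell_n\|Au_n-Ay_n\|\le\mu\|u_n-y_n\|$.

*Step 2.* With $C_n=\{x:\langle u_n-\ell_nAu_n-y_n,x-y_n\rangle\le0\}$, set
$$v_{0,n}=P_{C_n}(u_n-\ell_nAy_n),\qquad v_{i,n}=(1-\delta_{i,n})v_{i-1,n}+\delta_{i,n}T_iv_{i-1,n},$$
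and $z_n=\beta_nx_n+(1-\beta_n)v_{N,n}$.

*Step 3.* With $\bar x_n=x_n$ in the first version and $\bar x_n=u_n$ in the second, set
$$x_{n+1}=\alpha_n\nu f(x_n)+(1-\lambda)\bar x_n+(\lambda I-\alpha_n\rho F)T^nz_n.$$

We first record the standard properties of Steps 1 and 2.

**Lemma 3.** *Put $\varrho_n=\|u_n-y_n\|+\|y_n-v_{0,n}\|+\sum_{i=1}^N\|v_{i,n}-v_{i-1,n}\|$. There is $c>0$ such that*
$$\|v_{N,n}-p\|^2\le\|u_n-p\|^2-c\varrho_n^2\quad\forall p\in\Omega.$$
*If $\varrho_n\to0$ and $u_n\rightharpoonup z$ along a subsequence, then $z\in\bigcap_i\mathrm{Fix}(T_i)\cap\mathrm{VI}(C,A)$.*

**Proof.** By Lemma 8 and inequality (10) of [8], $\inf\ell_n>0$ and
$$\|v_{0,n}-p\|^2\le\|u_n-p\|^2-(1-\mu)(\|u_n-y_n\|^2+\|y_n-v_{0,n}\|^2).$$
Applying (4) to each $v_{i,n}-p$ gives the inequality. Lemma 1 gives $T_iz=z$.

For the variational inequality we argue as in [17]. We have $y_n\rightharpoonup z\in C$, and the definition of $y_n$ gives $\liminf\langle Ay_n,x-y_n\rangle\ge0$ for $x\in C$. We may assume $Az\neq0$. Since $Ay_n\rightharpoonup Az$, for each $\varepsilon>0$ we eventually have $\langle Ay_n,x+\varepsilon Az-y_n\rangle\ge0$. Apply pseudomonotonicity, let $n\to\infty$, and then let $\varepsilon\to0$. This gives $\langle Ax,x-z\rangle\ge0$ for all $x\in C$, which is equivalent to $z\in\mathrm{VI}(C,A)$ [16]. □

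The next lemma provides a substitute for the squared norm that high powers of $T$ do not increase.

**Lemma 4.** *Let $T:K\to K$ be asymptotically nonexpansive with $T0=0$. There are functions $V_1\ge V_2\ge\cdots$ on $K$ and an absolute constant $M$ with the following properties. Suppose that $\theta=\theta_m\le e^{-2}$, and put $k=1+\theta$ and $E_m=V_m-\|\cdot\|^2$. For $x,y\in K$ of norm at most $1$:*

*(a) $0\le E_m(x)\le3\theta$ and $|V_m(x)-V_m(y)|\le M\|x-y\|$;*

*(b) $E_m(y)-E_m(x)\le M(\varphi(\theta)\|y-x\|+\theta^2)$;*

*(c) if $j\ge m$, $0\le d\le\sqrt\theta$, and $\|y-T^jz\|^2\le k^2\|x-z\|^2+d^2$ for all $z\in K$, then $V_m(y)\le V_m(x)+M\sqrt\theta\,d$.*

**Proof.** Consider the metric
$$d_m(x,y)=\sup\{\|T^jx-T^jy\|:j=0\text{ or }j\ge m\}.$$
It is nonincreasing in $m$ and lies between $\|x-y\|$ and $k\|x-y\|$. Every $T^j$ with $j\ge m$ is $d_m$-nonexpansive. Let $D(x)$ be the infimum of the $d_m$-lengths of paths in $K$ from $x$ to $0$, and set $V_m=D^2$. Then $\|x\|\le D(x)\le k\|x\|$, $D$ is $k$-Lipschitzian, and $D(T^jx)\le D(x)$ for $j\ge m$. This proves (a).

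Parts (b) and (c) are immediate for $x=0$, so let $x\ne0$. Take a path $\gamma:[0,\ell]\to K$ from $x$ to $0$, parametrized by $d_m$-length, with $\ell\le D(x)+\varepsilon$. Then $D(\gamma(s))\le\ell-s$, and hence $k\|x-\gamma(s)\|\ge s-\varepsilon$. If $0<t\le1$ and $D(z)\le(1-t)\ell$, convexity of the square gives
$$V_m(y)\le\big((1-t)\ell+k\|y-z\|\big)^2\le(1-t)\ell^2+k^2\|y-z\|^2/t.\tag{6}$$

For (c), take $z=T^j\gamma(t\ell)$, so that $\|y-z\|^2\le k^2t^2\ell^2+d^2$. Letting $\varepsilon\to0$ in (6) gives $V_m(y)\le V_m(x)+M(\theta t+d^2/t)$. Choose $t=d/\sqrt\theta$, or let $t\to0$ if $d=0$.

For (b), put $a(s)=(x-\gamma(s))/s$, so that $\|a(s)\|\le1$. If $\frac12\le\kappa<1$, then $a(s)=\kappa a(\kappa s)+(1-\kappa)a'$ with $\|a'\|\le1$. By (4),
$$\|a(\kappa s)-a(s)\|^2=(1-\kappa)^2\|a(\kappa s)-a'\|^2\le1-\|a(s)\|^2.$$
For fixed $t$ and $s\ge t\ell$, the right-hand side is at most $3\theta$ once $\varepsilon$ is small. We pass from $\ell$ to $t\ell$ in at most $\log_2(2/t)$ such steps. Since $\ell a(\ell)=x$,
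$$\|\ell a(t\ell)-x\|\le M\sqrt\theta\log(2/t).$$
Now take $z=\gamma(t\ell)$ in (6), put $e=y-x$, expand $\|t\ell a(t\ell)+e\|^2$, and let $\varepsilon\to0$:
$$V_m(y)\le V_m(x)+2\langle x,e\rangle+M\big(\theta t+\|e\|^2/t+\sqrt\theta\log(2/t)\|e\|\big).$$
If $\|e\|\le\sqrt\theta$, the choice $t=\max\{\theta,\|e\|/\sqrt\theta\}$ proves (b). Otherwise (b) follows from (a). □

We come to the main estimate. A single gain $G_n$ below can be of order $\theta_{m_n}$, but along a Mann sequence the gains nearly telescope.

**Lemma 5.** *For each $\varepsilon>0$ there is $M=M(\lambda,\varepsilon)$ with the following property. Let $T:K\to K$ be asymptotically nonexpansive, let $Tp=p$, and let $\{m_n\}$ be nondecreasing with $\theta_{m_{n_1}}\le e^{-2}$. Let $z_n\in K$ and $\|z_n-p\|\le R$ for $n_1\le n\le n_2$. Put $S_n=T^{m_n}$, $\varphi_n=\varphi(\theta_{m_n})$, and*
$$r_n=S_nz_n-z_n,\qquad h_n=z_{n+1}-z_n-\lambda r_n,$$
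$$w_n=\|S_{n+1}z_n-S_nz_n\|,\qquad G_n=\|S_nz_n-p\|^2-\|z_n-p\|^2.$$
*If $\{\chi_n\}$ is nonincreasing and $\varphi_n\le\chi_n\le1$, then*
$$\sum_{n=n_1}^{n_2}G_n\le M\varphi_{n_1}R^2+\sum_{n=n_1}^{n_2-1}\Big[\varepsilon\|r_n\|^2+M\Big(R^2\frac{\varphi_n^4}{\chi_n^2}+R\chi_n\|h_n\|+Rw_n\Big)\Big].\tag{7}$$

**Proof.** After a translation and a dilation, $p=0$ and $R=\frac12$. Then all the points $z_n$, $S_nz_n$ and $S_{n+1}z_n$ lie in the unit ball. Write $\vartheta_n=\theta_{m_n}$. Until the last line, constants depend only on $\lambda$.

**Step 1.** We bound the change of $r_n$ by the decrease of its norm. Fix $n<n_2$, and put $k=1+\vartheta_n$, $S=S_{n+1}$ and
$$u=\frac{z_{n+1}-z_n}{\lambda},\qquad u'=\frac{Sz_{n+1}-Sz_n}{k\lambda},\qquad\hat r=(1-\lambda)u+\lambda u'.$$
Since $\|u'\|\le\|u\|$, we may define nonnegative numbers by
$$\omega_n=\|u\|-\|\hat r\|,\qquad d_n^2=k^2\lambda^2(\|u\|^2-\|u'\|^2),\qquad\pi_n=\vartheta_n\|r_n\|+\|h_n\|+w_n.$$
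By (4), $d_n^2+\|u-u'\|^2\le M\|u\|\omega_n$. Moreover,
$$u=r_n+h_n/\lambda,\qquad r_{n+1}=\hat r+\vartheta_n\lambda u'-h_n/\lambda+(S_{n+1}z_n-S_nz_n).$$
Using $\omega_n\le\|u\|$ in the case $\|h_n\|\ge\|r_n\|$, we see that $\|u\|\omega_n\le M(\|r_n\|\omega_n+\|h_n\|^2)$. Consequently,
$$\|r_{n+1}\|\le\|r_n\|-\omega_n+M\pi_n,\qquad d_n+\|r_{n+1}-r_n\|\le M\big(\sqrt{\|r_n\|\omega_n}+\pi_n\big).\tag{8}$$

**Step 2.** Let $z(t)$, $y(t)$ and $G(t)$ be the piecewise affine interpolations of $z_n$, $S_nz_n$ and $G_n$. We claim that, for $t=n+s$ with $0\le s<1$,
$$G(t)+E_{m_n}(y(t))-E_{m_n}(z(t))\le M\big(\sqrt{\vartheta_n}\,d_n+\vartheta_n\|u\|+w_n\big).\tag{9}$$
If $d_n>\sqrt{\vartheta_n}$, this holds because the left-hand side is at most $6\vartheta_n$. Otherwise, let $\tilde y=(1-s)Sz_n+sSz_{n+1}$. Two applications of (4) give
$$\|\tilde y-Sx\|^2\le k^2\|z(t)-x\|^2+s(1-s)d_n^2\quad\forall x\in K.$$
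Since $\|\tilde y-y(t)\|\le w_n$, Lemma 4(a) and (c) yield
$$V_{m_n}(y(t))\le V_{m_n}(z(t))+M(\sqrt{\vartheta_n}\,d_n+w_n).$$
By (4) again,
$$G(t)-\big(\|y(t)\|^2-\|z(t)\|^2\big)=s(1-s)\big(\|Sz_{n+1}-S_nz_n\|^2-\|z_{n+1}-z_n\|^2\big).$$
This is at most $M(\vartheta_n\|u\|+w_n)$, which proves (9).

**Step 3.** We compare $y(t)$ with $z(t+1/\lambda)$. Suppose that $t+1/\lambda<n_2$, and put $n'=\lfloor t+1/\lambda\rfloor$. Then
$$z(t+1/\lambda)-y(t)=\int_t^{t+1/\lambda}\big(\lambda r_{\lfloor\xi\rfloor}+h_{\lfloor\xi\rfloor}\big)\,d\xi-(1-s)r_n-sr_{n+1}.$$
The norm of this vector is at most $\sum_{j=n}^{n'}(\|r_{j+1}-r_j\|+\|h_j\|)$. Apply Lemma 4(b) with $m=m_{n'}$, noting that $E_{m_{n'}}\le E_{m_n}$ and that $\varphi_{n'}\le\varphi_j$ for $j\le n'$. Together with (8) and (9), this gives
$$G(t)\le\mathcal E(t)-\mathcal E(t+1/\lambda)+M\sum_{j=n}^{n'}\Xi_j,$$
where $\mathcal E(t)=E_{m_{\lfloor t\rfloor}}(z(t))\in[0,3\vartheta_{n_1}]$ and
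$$\Xi_j=\varphi_j\sqrt{\|r_j\|\omega_j}+\varphi_j^2\|r_j\|+\varphi_j\|h_j\|+w_j+\varphi_j^4.$$
Integrate over the possibly empty interval $[n_1,n_2-1/\lambda]$. In $\int G$, each $G_n$ has a weight in $[0,1]$, and all but at most $1/\lambda+3$ of the weights equal $1$. Since $G_n\le3\vartheta_{n_1}$,
$$\sum_{n=n_1}^{n_2}G_n\le M\vartheta_{n_1}+M\sum_{n=n_1}^{n_2-1}\Xi_n.\tag{10}$$

**Step 4.** Let $\Lambda\ge1$ and $\zeta_n=\chi_n\min\{\|r_n\|,\Lambda\varphi_n\}$. If $\|r_n\|\le\Lambda\varphi_n$, then (8) gives $\chi_n\omega_n\le\zeta_n-\zeta_{n+1}+M\chi_n\pi_n$, and we use
$$\varphi_n\sqrt{\|r_n\|\omega_n}\le\chi_n\omega_n+\varphi_n^2\|r_n\|/\chi_n.$$
If $\|r_n\|>\Lambda\varphi_n$, then $\zeta_{n+1}\le\zeta_n$, and we use
$$\varphi_n\sqrt{\|r_n\|\omega_n}\le\varphi_n(\|r_n\|+\|h_n\|/\lambda)\le\|r_n\|^2/\Lambda+M\chi_n\|h_n\|.$$
Also $\varphi_n^2\|r_n\|/\chi_n\le\|r_n\|^2/\Lambda+\Lambda\varphi_n^4/\chi_n^2$. So in both cases
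$$\Xi_n\le\zeta_n-\zeta_{n+1}+M\big(\|r_n\|^2/\Lambda+\Lambda\varphi_n^4/\chi_n^2+\chi_n\|h_n\|+w_n\big).$$
Substitute this in (10), use $\zeta_{n_1}\le\Lambda\varphi_{n_1}$, and take $\Lambda$ large in terms of $\lambda$ and $\varepsilon$. □

**Theorem 1.** *Let $T:K\to K$ be asymptotically nonexpansive, with $\mathrm{Fix}(T)\neq\emptyset$ and $\sum\theta_n^2\log^4(1/\theta_n)<\infty$. Let $x_1\in K$ and $x_{n+1}=(1-\lambda)x_n+\lambda T^{m_n}x_n$.*

*(i) If $m_n=n$ and (3) holds with $z_n=x_n$, then $\{x_n\}$ converges weakly to a fixed point of $T$.*

*(ii) If $m_n=2^j-1$ for $2^{j-1}\le n<2^j$, then $\{x_{2^j}\}$ converges weakly to a fixed point of $T$.*

**Proof.** Fix $p\in\mathrm{Fix}(T)$. Use Lemma 5 with $z_n=x_n$, $\chi_n=1$ and $\varepsilon=(1-\lambda)/2$. Here $h_n=0$, and $\sum\varphi_n^4<\infty$ because $m_n\ge n$.

In case (ii), we apply (7) to each dyadic block separately, so that no term $w_n$ occurs. Monotonicity gives $\varphi_n^4=O(1/n)$, so the extra boundary terms $\varphi_{2^j}$ are summable.

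By (4),
$$\|x_{n+1}-p\|^2=\|x_n-p\|^2+\lambda G_n-\lambda(1-\lambda)\|r_n\|^2.$$
Thus in both cases there are numbers $\varepsilon_n\to0$ such that, for large $n_1$ and all $n_2\ge n_1$,
$$\|x_{n_2+1}-p\|^2+c\sum_{n=n_1}^{n_2}\|r_n\|^2\le\|x_{n_1}-p\|^2+\varepsilon_{n_1}\Big(1+\max_{n_1\le n\le n_2}\|x_n-p\|^2\Big).$$
Fixing $n_1$ with $\varepsilon_{n_1}\le\frac12$ shows that $\{x_n\}$ is bounded. It then follows that $\lim\|x_n-p\|$ exists and $r_n\to0$.

In case (i),
$$\|x_n-Tx_n\|\le(2+\theta_1)\|r_n\|+w_n\to0.\tag{11}$$
In case (ii), put $n=2^j$ and $m=2^j-1$. From $r_{n-1}\to0$ and $r_n\to0$ we get $T^mx_n-x_n\to0$ and $T^{2m+1}x_n-x_n\to0$. The powers of $T$ are uniformly Lipschitzian, so $T^{2m}x_n-x_n\to0$, and hence $Tx_n-x_n\to0$.

By Lemma 1, every weak cluster point of the sequence in question is a fixed point. If $p$ and $p'$ are two of them, then $\langle x_n,p-p'\rangle$ converges, which forces $p=p'$. □

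**Theorem 2.** *Under the standing conditions, suppose that a sequence generated by either version of Algorithm 1 satisfies (3), and that*
$$\sqrt{1-\beta_n}\;\theta_n\log^2(1/\theta_n)=o(\alpha_n).\tag{12}$$
*Then $\{x_n\}$ converges in norm to the solution $x^*$ of (5).*

**Proof.** We use the notation of Lemma 5 with $m_n=n$ and $p=x^*$. Note that $\alpha_n\downarrow0$. Put
$$a=\rho\eta-\nu\delta,\qquad\Delta_n=\|x_n-x_{n-1}\|,\qquad Q_n=b_n\varrho_n^2+\|r_n\|^2+\Delta_{n+1}^2.$$
Fix a horizon $J$, and let $R=1+\max_{n\le J+1}\|x_n-p\|$. We consider $n\le J$, so that $\|z_n-p\|\le3R$. The constants $M$ and $c$ depend neither on $J$ nor on the number $\varsigma$ chosen in Step 2.

**Step 1.** We derive a one-step inequality. Lemma 3 and $\|u_n-x_n\|\le M\alpha_n\Delta_n$ give
$$\|z_n-p\|^2\le\|x_n-p\|^2-cb_n\varrho_n^2+M\alpha_nR\Delta_n,\qquad\|z_n-x_n\|\le b_n\varrho_n+M\alpha_nR.$$
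For $q_n=(1-\lambda)\bar x_n+\lambda T^nz_n$, identity (4) reads
$$\|q_n-p\|^2=(1-\lambda)\|\bar x_n-p\|^2+\lambda\|z_n-p\|^2+\lambda G_n-\lambda(1-\lambda)\|\bar x_n-T^nz_n\|^2.$$
From $x_{n+1}=q_n+\alpha_n(\nu f(x_n)-\rho FT^nz_n)$ we obtain
$$Q_n\le M(b_n\varrho_n^2+\|\bar x_n-T^nz_n\|^2+\alpha_n^2R^2),\qquad\|T^nz_n-x_n\|\le M(\Delta_{n+1}+\alpha_nR),$$
$$\|x_{n+1}-p\|^2\le\|q_n-p\|^2+2\alpha_n\langle\nu f(x_n)-\rho FT^nz_n,\,x_{n+1}-p\rangle.$$
In the inner product, replace $T^nz_n$ and $x_{n+1}$ by $x_n$, and use the $a$-strong monotonicity of $B$. This yields
$$\|x_{n+1}-p\|^2\le(1-2a\alpha_n)\|x_n-p\|^2-2\alpha_n\langle Bp,x_n-p\rangle-2c_0Q_n+\tilde G_n,\tag{13}$$
where $c_0>0$ is a constant and $\tilde G_n=\lambda G_n+M\alpha_nR(\Delta_n+\Delta_{n+1}+\alpha_nR)$.

**Step 2.** We absorb $\tilde G_n$. Fix $\varsigma\in(0,1)$, and put $\chi_n=\varsigma\sqrt{\alpha_n/b_n}$. By (12), $\varphi_n=o(\chi_n)$ and $\varphi_n^4/\chi_n^2=o(\alpha_n)$. Next,
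$$h_n=(z_{n+1}-x_{n+1})+(x_{n+1}-q_n)+(1-\lambda)(\bar x_n-z_n),$$
so $\|h_n\|\le b_n\varrho_n+b_{n+1}\varrho_{n+1}+M\alpha_nR$. For $j\in\{n,n+1\}$ and any $\varepsilon>0$,
$$R\chi_nb_j\varrho_j\le\varepsilon b_j\varrho_j^2+\varsigma^2\alpha_nR^2/\varepsilon,\qquad\alpha_nR\Delta_j\le\varepsilon\Delta_j^2+\alpha_n^2R^2/\varepsilon.$$
Therefore Lemma 5 provides $n_0=n_0(\varsigma)$, independent of $J$, such that the numbers
$$e_n=\tilde G_n-c_0Q_n-M\varsigma^2\alpha_nR^2-MRw_n$$
satisfy $\sum_{n=n_1}^{n_2}e_n\le M(\varphi_{n_1}+\alpha_{n_1})R^2$ whenever $n_0\le n_1\le n_2\le J$.

Let $\kappa_n$ be the supremum of $\sum_{j=n}^{n_2}e_j$ over $n_2\le J$, including the empty sum. Then
$$0\le\kappa_n\le M(\varphi_n+\alpha_n)R^2,\qquad e_n\le\kappa_n-\kappa_{n+1}.$$
Put $\Gamma_n=\|x_n-p\|^2+\kappa_n$. Enlarge $n_0$ so that $\kappa_n\le\varsigma^2R^2$ and $2a\alpha_n\le1$ for $n\ge n_0$. Then (13) becomes
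$$\Gamma_{n+1}\le(1-2a\alpha_n)\Gamma_n+\alpha_n(M\varsigma^2R^2+\xi_n)+MRw_n,\tag{14}$$
where $\xi_n=-2\langle Bp,x_n-p\rangle-c_0Q_n/\alpha_n\le MR$.

**Step 3.** We show that $\{x_n\}$ is bounded. By induction, (14) and (3) give
$$\|x_n-p\|^2\le\|x_{n_0}-p\|^2+M\varsigma^2R^2+MR\qquad(n_0\le n\le J+1).$$
Choosing $\varsigma$ with $M\varsigma^2\le\frac12$ bounds $R$ independently of $J$. Hence Steps 1 and 2 are also valid for $J=\infty$.

**Step 4.** We show that $\limsup\xi_n\le0$. Otherwise, along a subsequence, $\xi_n\ge\xi>0$ and $x_n\rightharpoonup z$. Along it $Q_n=O(\alpha_n)$, so $r_n\to0$ and $\varrho_n^2=O(\alpha_n/b_n)\to0$. Thus $u_n\rightharpoonup z$ and $z_n\rightharpoonup z$, and $z_n-Tz_n\to0$ as in (11). Lemmas 1 and 3 give $z\in\Omega$. But $\langle Bp,z-p\rangle\le-\xi/2$, contrary to (5).

Lemma 2 and (14) now yield $\limsup\|x_n-p\|^2\le M\varsigma^2R^2$. Let $\varsigma\to0$. □

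For $A=0$, $C=H$, $T_i=I$, $f=0$, $\rho F=I$ and $\sigma_n=0$, Algorithm 1 reduces to
$$x_{n+1}=(1-\lambda)x_n+(\lambda-\alpha_n)T^nx_n,\tag{15}$$
whatever $\{\beta_n\}$ is. For $\alpha_n=0$ this is (1). The next theorem therefore limits both Theorem 1(i) and Theorem 2.

**Theorem 3.** *Let $1/\lambda\notin\mathbb N$, $0\le\alpha_n\le\lambda$ and $\alpha_n=O(1/n)$. On a separable Hilbert space there is an asymptotically nonexpansive mapping $T$ with*
$$\mathrm{Fix}(T)=\{0\},\qquad\theta_n=O(n^{-1/2}\log^3n),$$
*for which some sequence (15) is unbounded and satisfies (3) with $z_n=x_n$.*

**Proof.** We conjugate a nonexpansive flow by a map with small radial bumps. The points $x_n$ will miss the bumps, while the points $T^nx_n$ will land on them.

Let $H_0=L^2([0,1];\mathbb C)$, regarded as a real Hilbert space, and let $(U_tx)(\xi)=e^{it\xi}x(\xi)$. Then $U_t$ is an isometry and $\|U_t-I\|\le|t|$. We identify a nonzero vector $e^hg$, where $\|g\|=1$, with the pair $(g,h)$. For a large integer $J$, put
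$$\tau=J^{-3/2},\qquad t_n=n\tau,\qquad\theta=J^{-1/2}\log^2J,\qquad n_0=\lceil J/\log J\rceil.$$
Constants are independent of $J$, and $o(\cdot)$ refers to $J\to\infty$. Note that $t_J=o(\theta)$, and that $\alpha_n\le M\theta t_n$ for $n\ge n_0$.

**Step 1.** We prescribe a growing path. Let $x_{n_0}\equiv1$ and
$$x_{n+1}=(1-\lambda)x_n+\lambda(1+\theta t_n)U_{t_n}x_n\qquad(n_0\le n<J).\tag{16}$$
Write $x_n=(g_n,h_n)$ and $s_n=\lambda\sum_{j=n_0}^{n-1}t_j$. Uniformly in $\xi$, the multiplier in (16) has modulus $\exp(\lambda\theta t_n+O(t_n^2))$ and argument $\lambda t_n\xi+O(\theta t_n^2)$. Since $\sum_{n\le J}t_n^2\le1$, we have $|g_n(\xi)|\ge c$. Moreover,
$$h_n-h_{n'}=(1+o(1))\,\theta(s_n-s_{n'}),\qquad h_J\ge c\log^2J.\tag{17}$$

Give $g_n$ the label $s_n$, and give $g_n'=U_{t_n}g_n$ the label $s_n+t_n$. For bounded $j$ we have $s_{n+j}-s_n=(1+o(1))\lambda jt_n$, and $\lambda j\ne1$. Hence a label with index $n$ is at distance at least $ct_n$ from every other label.

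Take two of these vectors, $g$ and $g'$, with indices $n,n'$ and label difference $s$. Then $|s_n-s_{n'}|\le M|s|$. Since $\theta t_Js_J=o(1)$, their arguments differ by $s\xi+o(1)\min\{1,|s|\}$. As $\int_0^1|e^{is\xi}-1|^2d\xi\ge c\min\{1,s^2\}$, there is $c_1>0$ with
$$\|g-g'\|\ge2c_1\min\{1,|s|\}.\tag{18}$$

**Step 2.** We construct a flow that contracts radially near the path. With $\max\emptyset=0$, put
$$\zeta(g,h)=\max\{(1-\|g-g_n\|/c_1)_+:\ n_0\le n\le J,\ |h-h_n|\le\theta\},$$
$$\psi(g,h)=\int_{-\infty}^h\zeta(g,h')\,dh'.$$
By (17) and (18), each function $\zeta(g,\cdot)$ vanishes outside an interval of length $4\theta$. So $0\le\psi\le4\theta$. Also, $\psi$ is nondecreasing and $1$-Lipschitzian in $h$, and $\Lambda\theta$-Lipschitzian in $g$, where $\Lambda=8/c_1$.

Define $\Psi_t(g,h)=(U_tg,h(t))$ by
$$\dot h(t)=-(\Lambda+1)\theta-\psi(U_tg,h(t)),\qquad h(0)=h.$$
For $t\ge0$, two solutions satisfy
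$$|h(t)-\tilde h(t)|\le e^{-t_*/2}|h-\tilde h|+\Lambda\theta t\|g-\tilde g\|.\tag{19}$$
Here $t_*=0$ is always allowed. More generally, $t_*$ may be the length of a subinterval of $[0,t]$ during which both solutions lie in one box
$$W_n=\{\|g-g_n\|<c_1/2,\ |h-h_n|<\theta\},$$
because $\zeta\ge\frac12$ on $W_n$.

**Step 3.** We add the bumps. For $n_0\le n<J$, write $\Psi_{t_n}x_n=(g_n',h_n')$ and put
$$\kappa_n=\frac{\lambda(1+\theta t_n)}{\lambda-\alpha_n},\qquad e_n=h_n+\log\kappa_n-h_n'=O(\theta t_n).$$
Define
$$b(g,h)=\sum_ne_n\Big(1-\frac{\|g-g_n'\|+|h-h_n'|}{c_2t_n}\Big)_+.$$
By Step 1, for small $c_2>0$ the summands have disjoint supports, and these contain none of $x_{n_0},\dots,x_J$. Thus $|b|\le M\theta t_J$, $b$ is $M\theta$-Lipschitzian, and $\Phi(g,h)=(g,h+b(g,h))$ is a bijection.

Set $T=\Phi\Psi_\tau\Phi^{-1}$ and $T0=0$. Then $T^m=\Phi\Psi_{t_m}\Phi^{-1}$, and $T^nx_n=\kappa_nU_{t_n}x_n$ for $n_0\le n<J$. So (16) coincides with (15) in this range.

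**Step 4.** We estimate the Lipschitz constants. Put $t=t_m$, and write $T^m(g,h)=(U_tg,h+\Theta(g,h))$. The bounds on $b$ and $\psi$ give
$$\Theta\le M\theta t_J-(\Lambda+1)\theta t,\qquad|\Theta|\le M\theta t.\tag{20}$$
By (19), the increment of $h+\Theta$ from a given point to a nearby point is at most $a_1|h-\tilde h|+a_2\|g-\tilde g\|$ in absolute value, where
$$a_1=(1+M\theta)e^{-t_*/2},\qquad a_2=(1+M\theta)(\Lambda\theta t+M\theta).$$
We also have
$$\|e^hg-e^{\tilde h}\tilde g\|^2=(e^h-e^{\tilde h})^2+e^{h+\tilde h}\|g-\tilde g\|^2.$$
Hence the pointwise Lipschitz constant of $T^m$ is at most
$$e^\Theta(\max\{1,a_1\}+a_2)\le e^{M\theta-\theta t}.\tag{21}$$
If $a_1<1$, the Cauchy–Schwarz inequality also bounds it by
$$e^\Theta\big(1+a_2^2/(1-a_1^2)\big)^{1/2}.\tag{22}$$

By (21), the constant is always at most $1+M\theta$, and it is at most $1$ once $t$ exceeds some constant $M_1$. Now let $M_2\theta\le t\le M_1$ with $M_2$ large, and put $Z=\Phi^{-1}(g,h)$.

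If neither $Z$ nor $\Psi_tZ$ lies in the support of $b$, then $T^m=\Psi_t$ locally. The constant is then at most $e^{-(\Lambda+1)\theta t}(1+\Lambda\theta t)\le1$.

Otherwise, one end of the orbit segment is within $O(t_J)=o(\theta)$ of some $(g_n,h_n)$ in both coordinates. Along the flow, $g$ has speed at most $1$ and $h$ has speed at most $M\theta$. So we may take $t_*=\min\{t,c\}$. Then $a_1\le1-ct$ and $a_2\le M\theta$, and (20) and (22) give the bound $1+M\theta^2/t$.

Pointwise bounds pass to global ones along segments, so
$$\mathrm{Lip}(T^m)\le1+M\min\{\theta,\theta^2/t_m\}\le1+Mm^{-1/2}\log^3(m+1).\tag{23}$$
For $m\le J$, the last inequality follows from the value of $\theta$. For $m\ge J$, the minimum is at most $\theta^{3/2}t_m^{-1/2}=m^{-1/2}\log^3J$. By (20), $T^mx\to0$ for every $x$, so $\mathrm{Fix}(T)=\{0\}$.

**Step 5.** We extend the path to all $n\ge1$. For $t\le t_J$, the function $\Theta$ is $M\theta$-Lipschitzian in $(g,h)$. Therefore $\mathrm{Lip}(T^n-I)\le M\theta$ for $n\le J$. By the contraction principle, the map $(1-\alpha_n)I+(\lambda-\alpha_n)(T^n-I)$ is onto. We can thus solve (15) backwards from $x_{n_0}$ to $x_1$.

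By (20), $\langle T^nx,x\rangle\ge(1-M\theta t_n)\|x\|^2$ for $n\le J$. Hence $\|x_{n+1}\|\ge(1-\alpha_n-M\theta t_n)\|x_n\|$. Since $\sum_{n<n_0}\theta t_n\le M$ and $\alpha_n=O(1/n)$, we get $\|x_n\|\le J^M$ for $n\le n_0$. Put $R=\|x_J\|$. For large $J$, (17) gives
$$\|x_1\|\le R/J,\qquad\|x_n\|\le R\quad(n\le J).$$

Continue (15) forwards. The two cases in Step 4 show that $\|T^nx\|\le\max\{\|x\|,2R\}$ for all $n$ and $x$. So $\|x_n\|\le2R$ for all $n$. For $n\ge MJ$, (20) gives $\|x_{n+1}\|\le(1-c/J)\|x_n\|$. Thus $\sum\|x_n\|\le MJR$. Finally, (20) implies $\|Tx-x\|\le M\tau\|x\|$, so
$$\sum_n\|T^{n+1}x_n-T^nx_n\|\le MJ^{-1/2}R.$$

**Step 6.** Carry out the construction for $J_j=2^jJ_0$, $j\ge1$, with $J_0$ large. Conjugate the $j$th mapping by a dilation so that its value of $R$ is $j$. Let $T$ be the Hilbert direct sum of these mappings. It satisfies the final bound in (23) and fixes only $0$.

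The initial points have norms at most $j/J_j$, so they form a vector $x_1$. Its iterates satisfy $\|x_{J_j}\|\ge j$, and the series in (3) is at most $M\sum_jjJ_j^{-1/2}<\infty$. □

**Remark 1.** (i) For constant weights and under (3), Theorem 1(i) replaces the summability condition of [2] by one that holds whenever $\sum\theta_n^q<\infty$ for some $q<2$.

(ii) Theorems 1 and 2 of [8] conclude convergence from $x_n-x_{n+1}\to0$ and a second residual condition. Theorem 2 needs neither, and with suitable $\beta_n$ it applies far beyond (2). In exchange, it uses condition (3) of [6], a constant Mann weight, monotone parameters, and relaxation weights $\delta_{i,n}$ bounded away from $0$ and $1$.

(iii) We do not know whether (3) can be dropped from Theorem 1(i) or Theorem 2. We have also not settled variable Mann weights, the exact power of the logarithm, or sharpness when $1/\lambda$ is an integer.

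## 4. Applications

Take $\alpha_n=1/(n+1)$, as in the example of [8], and let $\lambda=\frac23$, $\sigma_n=0$ and $\delta_{i,n}=\frac12$. Call $q>0$ *sufficient* for $\{\beta_n\}$ if the following holds: for all operators as in Section 3 with $\theta_n=O(n^{-q})$, every sequence of Algorithm 1 that satisfies (3) converges in norm to $x^*$.

**Corollary 1.** *(i) If $1-\beta_n=\log(n+2)/(n+1)$, every $q>\frac12$ is sufficient. Indeed, $\theta_n=O(n^{-1/2}\log^{-3}n)$ is enough.*

*(ii) No $q<\frac12$ is sufficient for any $\{\beta_n\}$.*

*(iii) If $\beta_n\equiv\beta\in(0,1)$, every $q>1$ is sufficient and no $q<1$ is.*

**Proof.** The positive assertions follow by substitution in (12), and (ii) follows from Theorem 3.

For the negative part of (iii), let $q<1$ and $N=1$. For a large integer $J$, put $\theta=J^{-q}$, and choose $\omega\in(0,\pi/2)$ with $2\tan^2\omega=\theta$. On $\mathbb R^2$, define
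$$P(\xi_1,\xi_2)=(\xi_1+2\xi_2\tan\omega,\,0),\qquad T=(1-\theta/J)P.$$
Let $T_1$ be the orthogonal projection onto the line spanned by $(\cos\omega,\sin\omega)$. We have $P^2=P$ and $\|P\|\le1+\theta$. Hence $\|T^m\|\le1+m^{-q}$ for $m\le J$, and $\|T^m\|\le1$ for $m\ge J$.

Take $A=0$, $C=H$, $f=0$ and $\rho F=I$, and start from a nonzero point of the first axis. Since $PT_1(1,0)=(1+\sin^2\omega,0)$, the algorithm becomes $x_{n+1}=k_nx_n$, where
$$k_n=1-\lambda+(\lambda-\alpha_n)(1-\theta/J)^n\Big(1+\frac{1-\beta}2\sin^2\omega\Big).$$
Here $\theta/3\le\sin^2\omega\le\theta/2$. For a small $c>0$ and $n\le cJ$, we have $k_n\ge1-\alpha_n+c\theta(\lambda-\alpha_n)$. For $n\ge J$, we have $k_n\le1-c\theta$. Thus $R=\max_n\|x_n\|$ satisfies
$$R\ge\exp(cJ^{1-q}-M\log J)\|x_1\|,\qquad\sum_n\|x_n\|\le MJR.$$
Since $\|T^{n+1}z_n-T^nz_n\|\le M(\theta/J)\|x_n\|$, the series in (3) is at most $MJ^{-q}R$. A direct sum, as in Step 6 of the proof of Theorem 3, gives $\Omega=\{0\}$ and an unbounded sequence that satisfies (3). □

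For these parameters, the other operators are what force the rate in (2). Damping them lowers the critical exponent from $1$ to $\frac12$, and the Mann average prevents any further decrease.
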